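# The Cost of Linking through a Proxy: Worst-Case Rates for Finite Stratification in Data Combination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li (2026) bounds the parameters of a moment model by linking a downstream sample and a validation sample through a summary of the raw input that both contain. We determine how much identifying power the best finite summary can lose. Let the latent variable be binary, and let the $d$ downstream variables have conditional densities bounded above and away from zero on a symmetric convex body. With $k$ optimally chosen strata, the worst-case Hausdorff distance to the raw-input identified set for the cross moments has exact order $1/k$ if $d=1$, and $(\log k)^{-d/(d-1)}$ if $d\ge2$. When both latent classes have probability bounded away from zero, the logarithmic rate also governs regression coefficients once there is a control variable, even if the Bayes-optimal proxy is supplied in addition to the strata. Letting the strata vary with the parameter value under test reduces the distance to $O(k^{-2})$. For discrete variables, with a downstream support that is large relative to $\log k$, we also find the exact worst-case order for one randomized summary that serves all bounded moment models.

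**Keywords:** machine-learned proxies, data combination, partial identification, stratification, metric entropy, lower bounds.

## Introduction

Variables such as remote-work status or political slant are now often predicted from text. The researcher then holds two unlinked samples. One records economic variables $W$ together with a raw input $X$. The other records $X$ together with the true value $Z$ of the predicted variable. Li (2026) proposes to join the samples through the prediction $\hat Z$ and an optional stratifying variable $S$, both computed from $X$. That paper characterizes the identified set sharply for a given link $(\hat Z,S)$ and constructs a valid test.

Since both samples contain $X$, the smallest identified set is the one obtained by linking on $X$ itself. Li treats the proxy as a tractable substitute for that link and leaves open how to design proxies that preserve the relevant information. In this paper, we ask how well any such design can do. The designer may know both population distributions and the downstream model. The only constraint is that the link take at most $k$ values, as any stratification or any score stored to finite precision does.

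Our first contribution is the exact worst-case rate. Suppose $Z$ is binary and $W\in\mathbb R^d$ has conditional densities bounded above and away from zero on a symmetric convex body, such as a box. The best link enlarges the identified set for $\mathbb E[ZW]$ by order
$$
\frac1k\quad\text{if } d=1,\qquad\qquad (\log k)^{-d/(d-1)}\quad\text{if } d\ge2 .
$$
In a regression on $Z$, the case $d=1$ has no controls and the case $d=2$ has one. Provided neither value of $Z$ is rare, a single control therefore raises the worst-case number of strata needed for accuracy $\epsilon$ from $O(1/\epsilon)$ to $\exp(\Theta(\epsilon^{-1/2}))$. The lower bound holds even when $\mathbb P(Z=1\mid X)$ is supplied free of charge, so better prediction of $Z$ cannot remove it.

The cost comes from using one link for all parameter values. In the same regression, $O(\epsilon^{-1/2})$ strata suffice if they may depend on the value being tested.

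Our second contribution concerns a link that must serve all bounded moment models. Suppose $W$ takes $r$ values, $Z$ takes $m$ values, and $r$ exceeds a large constant multiple of $\log k$. The best randomized link then has worst-case loss of exact order $\min\{1,\sqrt{m\log(r/\log k)/\log k}\}$. Histograms of imputed values of $W$ and $Z$ attain this order.

Our results belong to the literature on data combination (Cross and Manski 2002; Fan et al. 2025) and on sharpening bounds by stratification, for instance on a predicted outcome (Lee 2009). The closest work is Deja (2026). For bounds that are maxima or minima of finitely many affine terms, that paper expresses the loss from stratification as a quantization error and bounds it by a conditional mutual information. Finitely many strata are lossless there. Here the dual variables form a function on a sphere, and we determine how the optimal loss decays with $k$. Ji, Lei, and Spector (2026) point out that binning can be costly and avoid it by estimating dual variables directly. Our hypothesis-specific link adapts their idea. To our knowledge, the rates above are new, as are the lower bounds over all stratifications.

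Logarithmic rates in the number of cells also arise for the covariance lost by conditioning on a partition (Boedihardjo, Strohmer, and Vershynin 2021; Jain, Sah, and Sawhney 2022). In that problem they require growing dimension, whereas our first rate holds with two downstream variables. Our proofs borrow the Gaussian approach to metric entropy (Kuelbs and Li 1993; Talagrand 1993), the Fourier method of discrepancy theory (Beck and Chen 1987), and Maurey's sampling argument (Pisier 1981).

Section 1 sets up the problem. Section 2 gives the identification results, and Section 3 draws out their implications for inference. Section 4 treats general moment models, and Section 5 concludes. Proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $d_H$ for the Hausdorff distance. Logarithms are natural. Positive constants $c,C$ may change from line to line. They depend only on $(d,\Lambda,\mathcal W)$ in Assumption 1 and, where Assumption 2 is imposed, on $\eta$. In Section 4 and Appendix E they are absolute. The relation $a\asymp b$ means $cb\le a\le Cb$.

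## 1. Analytical Framework and Examples

Let $P$ be the distribution of $(X,W,Z)$, where $X$ takes values in a standard Borel space. The two samples identify the distributions of $(X,W)$ and $(X,Z)$. The parameter solves $\mathbb E[q(W,Z;\theta)]=0$.

**Definition 1** (Links and identified sets). A *link* is a variable $T$ generated from $X$ by a Markov kernel, the same in both samples. It is a *$k$-link* if it takes at most $k$ values. Let $\mathcal H(T)$ be the set of distributions of $(W,Z,T)$ that agree with $P$ on $(W,T)$ and on $(Z,T)$. Define
$$
\Theta_I(T):=\{\theta:\ \mathbb E_H[q(W,Z;\theta)]=0\text{ for some }H\in\mathcal H(T)\}.
$$

Li's identified set is $\Theta_I(\hat Z,S)$. If $T'$ is generated from $T$ by a kernel, applying that kernel maps $\mathcal H(T)$ into $\mathcal H(T')$. Coarsening thus enlarges the identified set, and $\Theta_I(X)$ is the smallest one.

**Example 1** (A sufficient proxy can be a poor link). Let $X=W$ be uniform on $\{-1,1\}$, let $Z$ be an independent fair coin in $\{0,1\}$, and let $\theta=\mathbb E[ZW]$. Then $\Theta_I(X)=\{0\}$. The proxy $\hat Z=\mathbb P(Z=1\mid X)=1/2$ is sufficient for $Z$, yet $\Theta_I(\hat Z)=[-1/2,1/2]$.

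Li (2026, Section 2.2) suggests that a link sufficient for $Z$ is as informative as $X$ for the downstream problem. Example 1 shows that this fails for the identified set, because information about $W$ matters too. Li's theorems take the link as given and are unaffected.

**Example 2** (A machine-learned regressor). Let $Z\in\{0,1\}$ and $W=(Y,D^\top)^\top\in\mathbb R^d$, where $D$ contains $d-1$ controls. With $V=(1,Z,D^\top)^\top$ and $\theta=(\alpha,\beta,\gamma^\top)^\top\in\mathbb R^{d+1}$, let
$$
q(W,Z;\theta)=V(Y-V^\top\theta).\tag{1}
$$
This is the model of Li's remote-work example. The only moment in (1) that neither sample identifies is $\mathbb E[ZW]$.

Until Section 4 we maintain the following conditions.

**Assumption 1** (Bounded densities). The set $\mathcal W\subset\mathbb R^d$ is compact, convex, symmetric about the origin, contained in the unit ball, and has nonempty interior. Let $\mu$ be the uniform distribution on $\mathcal W$, and fix $\Lambda\ge2$.

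1. $Z\in\{0,1\}$.
2. Given $X=x$, the vector $W$ has a $\mu$-density $f_x$ with $1/\Lambda\le f_x\le\Lambda$.

Let $\mathcal P$ be the class of such distributions. The function $p(x):=\mathbb P(Z=1\mid X=x)$ is unrestricted. For regression coefficients we also need the following.

**Assumption 2** (No rare class). $\eta\le\mathbb P(Z=1)\le1-\eta$ for some $\eta>0$.

## 2. Identification with a Finite Link

### 2.1. A threshold representation of the loss

Define the identified set for the cross moments, and the loss of a link, by
$$
\mathcal M(T):=\{\mathbb E_H[ZW]:H\in\mathcal H(T)\},\qquad \Delta(T):=d_H(\mathcal M(T),\mathcal M(X)).
$$
Let $h_T$ be the support function of $\mathcal M(T)$. For a unit vector $\lambda$, put $\pi_x(\lambda,a):=\mathbb P(\lambda^\top W>a\mid X=x)$. The *threshold* $a_x(\lambda)$ is the unique point of $\{\lambda^\top w:w\in\mathcal W\}$ at which $\pi_x(\lambda,\cdot)$ equals $p(x)$. The cost of using another threshold $a$ is
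$$
R_x(\lambda,a):=\int_{a_x(\lambda)}^a\{p(x)-\pi_x(\lambda,t)\}\,dt\ \ge 0 .
$$

**Lemma 1** (Loss of a link). *Under Assumption 1, $\mathcal M(T)$ is compact and convex, $\Delta(T)=\sup_{\|\lambda\|=1}\{h_T(\lambda)-h_X(\lambda)\}$, and*
$$
h_T(\lambda)-h_X(\lambda)=\min_{a(\cdot)}\mathbb E\,R_X(\lambda,a(T)),\tag{2}
$$
*where $a(\cdot)$ ranges over measurable functions into $[-1,1]$. Moreover,*
$$
c\{p(x)-\pi_x(\lambda,a)\}^2\le R_x(\lambda,a)\le C\{a-a_x(\lambda)\}^2.\tag{3}
$$

This is the dual form of the trimming bounds of Horowitz and Manski (1995), and a counterpart of Proposition 2 in Deja (2026). It says that a good link must predict the threshold in every direction.

### 2.2. The exact rate

Let $\rho_1(k):=1/k$, and let $\rho_d(k):=(\log k)^{-d/(d-1)}$ for $d\ge2$.

**Theorem 1.** *Under Assumption 1, for every $d\ge1$ and $k\ge2$,*
$$
\sup_{P\in\mathcal P}\ \inf_{k\text{-links }T}\ \Delta(T)\ \asymp\ \rho_d(k).
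$$
*Deterministic links attain the upper bound. For $d\ge2$, the lower bound holds with $X$ consisting of $O(\log k)$ independent signs, $f_x$ affine in $x$, and $Z$ independent of $(X,W)$.*

The exponent has a simple origin. Let $X$ perturb the density independently on $N$ thin cones, with $N$ a constant multiple of $\log k$. A $k$-link leaves a fixed share of these perturbations unresolved. A hyperplane through the origin cuts about $N^{1-1/(d-1)}$ cones, each of mass about $1/N$. The unresolved mass on one side then has variance about $N^{-d/(d-1)}$, and (3) turns this variance into loss.

For the upper bound, we never approximate the whole density $f_x$. We repeatedly refine the strata using only the probabilities of halfspaces near the thresholds located so far.

**Remark 1.** No finite degree of smoothness restores a polynomial rate. Let $d\ge2$ and fix an integer $s\ge1$. The construction in Appendix B.3 also gives densities whose derivatives up to order $s$ are bounded uniformly in $k$, and for which every $k$-link has $\Delta(T)\ge c_s(\log k)^{-(d+2s)/(d-1)}$.

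### 2.3. Regression coefficients

**Theorem 2.** *Consider model (1) under Assumption 1.*

*(i) Under Assumption 2, for every $k\ge2$ there is a deterministic $k$-link $S$ such that, for every proxy $\hat Z$,*
$$
d_H(\Theta_I(\hat Z,S),\Theta_I(X))\le C\rho_d(k).
$$

*(ii) Let $d\ge2$. There is $e_0>0$ such that, for every $e\in(0,e_0]$ and $k\ge2$, some $P\in\mathcal P$ has the following properties. We have $\mathbb P(Z=1)=1/2$, the Bayes classification error is $e$, and, with $\hat Z=p(X)$, every $k$-link $S$ satisfies*
$$
d_H(\Theta_I(\hat Z,S),\Theta_I(X))\ge c\,e\,\rho_d(k).
$$

*(iii) In (ii), one distribution $P$ works for all $k\ge16$ if the right side is divided by $(\log\log k)^2$.*

The error rate $e$ scales the lower bound but does not change its dependence on $k$.

## 3. Implications for Inference

### 3.1. One link for all hypotheses

A confidence set that covers each point of $\Theta_I(\hat Z,S)$ with a given probability also covers, with that probability, the distant point supplied by Theorem 2. Larger samples do not help.

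Theorem 2 also has a consequence for continuous links. Li's criterion for a Euclidean link $T$ is
$$
\mathscr D(\theta):=\max_{\|\nu\|\le1}\min_{H'}\mathbb E_{H'}[\nu^\top\tilde q].
$$
Here $H'$ ranges over couplings of $(W,T)$ with a pair $(Z,T')$ distributed as $(Z,T)$. The vector $\tilde q$ stacks $q(W,Z;\theta)$ and the differences $|T_j-T'_j|$.

**Corollary 1.** *Take $P$ and $\hat Z$ from Theorem 2(iii). Let $T=(\hat Z,S)$, where $S$ is any link with values in $[0,1]^\ell$. For every integer $n\ge16$ there is $\theta$ with*
$$
\mathscr D(\theta)\le\frac{\sqrt\ell}{n}
\qquad\text{and}\qquad
\operatorname{dist}(\theta,\Theta_I(X))\ge\frac{c\,e\,(\ell\log n)^{-d/(d-1)}}{\log^2(\ell\log n)}.
$$

Read $n$ as the sample size and fix $\ell$. The population criterion is then far below the $n^{-1/2}$ scale of Li's test statistic at a parameter whose distance from $\Theta_I(X)$ shrinks at most logarithmically. This is so even if $S$ is injective.

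### 3.2. One link for each hypothesis

Test inversion does not require the same link at every $\theta$.

**Proposition 1.** *Consider model (1) under Assumptions 1 and 2, and split $[-1,1]$ into $k$ equal intervals. There are unit vectors $\lambda_\theta$ with the following property. If $S_\theta$ records the interval containing $a_X(\lambda_\theta)$, then $\{\theta:\theta\in\Theta_I(S_\theta)\}$ contains $\Theta_I(X)$ and lies within distance $Ck^{-2}$ of it.*

The variable to stratify on is thus one conditional quantile of a linear combination of $W$, at the level $1-p(X)$. If an estimate $\hat a(X)\in[-1,1]$ from independent data is used instead, Lemma 1 bounds the loss in that direction by $C\{k^{-2}+\mathbb E(\hat a(X)-a_X(\lambda_\theta))^2\}$. As in Ji, Lei, and Spector (2026), an inaccurate estimate affects only the tightness of the bounds.

## 4. Extension

We now drop Assumption 1 and ask for one link that serves every moment model. Let $W$ take at most $r$ values and $Z$ at most $m$ values. For a scalar function $q$, let $h_T(q):=\max_{H\in\mathcal H(T)}\mathbb E_H[q(W,Z)]$, and define
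$$
\Delta^*(T):=\sup_{|q|\le1}\{h_T(q)-h_X(q)\}.
$$
For a vector $q$ of any dimension with $\|q\|\le1$, apply this definition to $\lambda^\top q$. It follows that $\Delta^*(T)$ bounds the Hausdorff distance between the sets of moments compatible with $T$ and with $X$.

**Theorem 3.** *Let $m,k\ge2$ and $r\ge2^{32}\log k$. With the supremum over all distributions having these support sizes, and with randomized links allowed,*
$$
\sup_P\ \inf_{k\text{-links }T}\ \Delta^*(T)\ \asymp\ \min\left\{1,\sqrt{\frac{m\log(r/\log k)}{\log k}}\right\}.
$$

The link that attains this order is simple. Given $X$, draw $n$ values from the conditional distribution of $W$ and, independently, $n$ from that of $Z$. Report the two histograms. Appendix E shows that this link has $\Delta^*(T)\le\sqrt{2m/n}$ for every $r$.

## 5. Discussion

Under Assumptions 1 and 2, the worst-case gain from redesigning a finite link is now known up to constants. Once the regression has a control, a common link approaches the raw-input bounds only logarithmically in its number of strata. A link chosen for each hypothesis approaches them polynomially. In both cases the link must reflect what $X$ says about the downstream variables, which an upstream prediction task does not reveal.

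These are worst-case population results, and particular distributions may be much easier. Our upper bounds use the true conditional distributions, and we have not optimized constants. The exact rate for fixed $d$ without density bounds remains open.

## Appendix A. Proof for Lemma 1

An element of $\mathcal H(T)$ is determined by $\xi=H(Z=1\mid W,T)$. This can be any $[0,1]$-valued function of $(W,T)$ with $\mathbb E[\xi\mid T]=\mathbb E[Z\mid T]$. Such functions form a weakly compact convex subset of $L^2$, so $\mathcal M(T)=\{\mathbb E[\xi W]\}$ is compact and convex. It contains $\mathcal M(X)$, which gives the formula for $\Delta(T)$.

Put $\Psi_x(a):=\mathbb E[(\lambda^\top W-a)_+\mid X=x]+ap(x)$. For every admissible $\xi$ and every $a(\cdot)$,
$$
\mathbb E[\xi\lambda^\top W]=\mathbb E[\xi(\lambda^\top W-a(T))]+\mathbb E[a(T)Z]\le\mathbb E\Psi_X(a(T)).
$$
Given $T$, the distribution of $\lambda^\top W$ is continuous. Some conditional quantile $a(T)$ therefore makes $\xi=\mathbf 1\{\lambda^\top W>a(T)\}$ admissible, and equality holds for this pair. Hence $h_T(\lambda)=\min_a\mathbb E\Psi_X(a(T))$ and $h_X(\lambda)=\mathbb E\Psi_X(a_X(\lambda))$. Since $\Psi_x'=p(x)-\pi_x(\lambda,\cdot)$, subtraction gives (2).

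The conditional Lebesgue density of $\lambda^\top W$ is at most some $M=M(\Lambda,\mathcal W)$. Thus $u:=\Psi_x'$ satisfies $0\le u'\le M$ and $u(a_x)=0$. It follows that $R_x(\lambda,a)\le M(a-a_x)^2/2$ and $u(a)^2/2=\int_{a_x}^auu'\le MR_x(\lambda,a)$. ∎

## Appendix B. Proof for Theorem 1

### B.1. The case $d=1$

Round each of $a_X(1)$ and $a_X(-1)$ to one of $\lfloor\sqrt k\rfloor$ equal intervals of $[-1,1]$. Lemma 1 gives $\Delta\le C/k$.

For the converse, rescale so that $\mathcal W=[-1,1]$. Let $X$ be uniform on $[-1,1]^2$, let $p\equiv1/4$, and let
$$
f_x(w)=1+\tfrac12\{x_1\phi(w)+x_2\phi(-w)\},\qquad \phi=\mathbf 1_{(3/4,1)}-\mathbf 1_{(0,1/4)}.
$$
Then $(a_X(1),a_X(-1))=(1/2,1/2)+X/8$ is uniform on a square. The Lebesgue density of $W$ given $X$ is at least $1/4$, so $R_x(\pm1,a)\ge(a-a_x(\pm1))^2/8$ on $[-1,1]$. Any $k$ discs of radius $c/\sqrt k$ cover at most half of the square. Adding (2) over the two directions gives $\Delta(T)\ge c/k$.

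### B.2. The upper bound for $d\ge2$

We need an entropy estimate. It follows from known results (Kuelbs and Li 1993; Talagrand 1993), and we include the short proof.

**Lemma 2.** *Let $\mathcal U$ be a subset of a Hilbert space with $\sup_{u\in\mathcal U}\|u\|\le B$. Suppose that, for some $v>0$ and every $t\in(0,1]$, it is covered by at most $Bt^{-v}$ balls of radius $t$. Put $\|f\|_{\mathcal U}:=\sup_{u\in\mathcal U}|\langle f,u\rangle|$. For $\delta\in(0,1]$, the unit ball splits into at most $\exp(C\delta^{-2v/(v+2)})$ Borel sets of $\|\cdot\|_{\mathcal U}$-diameter at most $\delta$, where $C=C(B,v)$.*

*Proof.* It suffices to bound the size $N$ of a finite family $(f_i)$ in the unit ball whose pairwise $\|\cdot\|_{\mathcal U}$-distances exceed $\delta/2$. Keep finitely many $u$ that witness these inequalities. We may then work in a finite-dimensional space, with standard Gaussian measure $\mathsf G$.

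For $j\ge0$, choose a $2^{-j}$-net $\mathcal U_j\subset\mathcal U$ with at most $C2^{jv}$ points. Join each point of $\mathcal U_j$ to a nearest point of $\mathcal U_{j-1}$, where $\mathcal U_{-1}=\{0\}$. Each $u$ is then a sum of increments, one per level. Level $j$ has at most $C2^{jv}$ increments, each of norm at most $C2^{-j}$.

Fix $J\ge0$. Let $\mathcal K$ be the set of $y$ whose inner product with each level-$j$ increment has absolute value at most $2^{-J-|j-J|/2}$, for all $j$. Then $\|y\|_{\mathcal U}\le6\cdot2^{-J}$ on $\mathcal K$. Šidák's (1967) inequality states that centered jointly Gaussian variables satisfy $\mathbb P(|\xi_i|\le t_i\ \forall i)\ge\prod_i\mathbb P(|\xi_i|\le t_i)$. It gives
$$
-\log\mathsf G(\mathcal K)\le C\sum_{j\le J}2^{jv}(1+J-j)+C\sum_{j>J}2^{jv}\exp(-c2^{j-J})\le C2^{Jv}.
$$
With $t=24\cdot2^{-J}/\delta$, the sets $tf_i+\mathcal K$ are disjoint. Since $\mathcal K$ is symmetric, each has measure at least $\exp(-t^2/2)\mathsf G(\mathcal K)$. Hence $\log N\le t^2/2+C2^{Jv}$. Choose $2^J\asymp\delta^{-2/(v+2)}$. ∎

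Fix $P\in\mathcal P$ and $\epsilon\in(0,1/2)$. We construct a link with loss at most $C\epsilon$ in four steps.

**Step 1: Caps of a convex body.** Let $\bar a(\lambda):=\max_{w\in\mathcal W}\lambda^\top w$. Let $G(t):=\mu\{\lambda^\top w>\bar a(\lambda)-t\}$ be the mass of the cap of depth $t$, and let $g:=G'$. We suppress their dependence on $\lambda$.

By Brunn's theorem, $g^{1/(d-1)}$ is concave on its support. Hence $g(u)\ge(u/t)^{d-1}g(t)$ for $0<u\le t$. Also, $g$ is log-concave, so its hazard rate $g/(1-G)$ is nondecreasing. The latter gives $G(t)\le-\log(1-G(t))\le tg(t)/(1-G(t))$ while $G(t)<1$. Together,
$$
\frac{(1-G(t))G(t)}t\le g(t)\le\frac{d\,G(t)}t.\tag{4}
$$
In particular, $G(t)/t^d$ is nonincreasing.

**Step 2: Grouping by $p(x)$.** Make $\{p\le\epsilon\}$ one stratum with threshold $1$, and $\{p\ge1-\epsilon\}$ another with threshold $-1$. On both, $R_x\le2\epsilon$.

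Split the remaining inputs according to whether $p\le1/2$, and according to the value $s\in\{1/2,1/4,\dots\}$ for which $\min(p,1-p)\in(s/2,s]$. This gives at most $C\log(1/\epsilon)$ groups. The substitution $(p,\lambda,a)\mapsto(1-p,-\lambda,-a)$ leaves $R_x$ unchanged, so we need only treat a group with $p\in(s/2,s]$.

Define $\tau=\tau(\lambda)\in(0,2]$ by $G(\tau)=s$. By the density bounds, $\tau$ and all the depths $\bar a(\lambda)-a_x(\lambda)$ in the group lie in the interval on which
$$
\frac s{2\Lambda}\le G(t)\le\min\Big\{\Lambda s,\ 1-\frac1{2\Lambda}\Big\}.
$$
On this interval (4) gives $(\log G)'\ge1/(2\Lambda t)$. The ratio of its endpoints is therefore at most $K:=\lceil(2\Lambda^2)^{2\Lambda}\rceil\ge8$. Using (4) again,
$$
0\le\bar a(\lambda)-a_x(\lambda)\le K\tau,\qquad g\ge cs/\tau\ \text{ between any two of these depths.}\tag{5}
$$
For $B\ge1$ we also have
$$
G(B\tau)\le B^ds,\qquad g\le2dB^{d-1}s/\tau\ \text{ on }(0,B\tau].\tag{6}
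$$
The second inequality follows from the monotone hazard rate when $t\le\tau$, and from (4) when $t\ge\tau$.

Since $\mathcal W$ lies in the unit ball, $\bar a$, $a_x$, and the $\mu$-quantile $\bar a-\tau$ are 1-Lipschitz in $\lambda$. Thus $\tau$ is 2-Lipschitz. So is
$$
\sigma_\delta(\lambda):=\min\{\tau(\lambda),\ \delta\sqrt{\tau(\lambda)/s}\},\qquad 0<\delta\le1,
$$
because it is a 1-Lipschitz function of $\tau$.

**Step 3: Refinement.** Call a subset of the group *$\delta$-tight* if $|a_x(\lambda)-a_{x'}(\lambda)|\le K\sigma_\delta(\lambda)$ for all its members $x,x'$ and all $\lambda$. We claim that a $\delta$-tight set splits into at most $\exp(C\delta^{-2(d-1)/d})$ sets that are $\delta/2$-tight.

Fix a member $x_0$. For integers $|i|\le K$, define
$$
b_i(\lambda):=a_{x_0}(\lambda)+i\sigma_\delta(\lambda),\qquad
E_{\lambda,i}:=\{w:\lambda^\top w>b_i(\lambda)\},\qquad
u_{\lambda,i}:=\sqrt{\tau(\lambda)/s}\ \mathbf 1_{E_{\lambda,i}}.
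$$
Each cap has depth at most $2K\tau$. By (6), $\mu(E_{\lambda,i})\le Cs$ and $\|u_{\lambda,i}\|^2_{L^2(\mu)}\le C\tau(\lambda)$. We next show that
$$
\|u_{\lambda,i}-u_{\lambda',i}\|^2_{L^2(\mu)}\le C\|\lambda-\lambda'\|.\tag{7}
$$
Put $t=\|\lambda-\lambda'\|$. If $t\ge\tau(\lambda)$, then $\tau(\lambda')\le3t$ and the norm bound suffices. Otherwise, the left side of (7) is at most
$$
\frac{2\tau(\lambda)}s\,\mu(E_{\lambda,i}\triangle E_{\lambda',i})+C\Big(\sqrt{\tau(\lambda)}-\sqrt{\tau(\lambda')}\Big)^2 .
$$
The second term is at most $Ct$. The symmetric difference lies in the slab $|\lambda^\top w-b_i(\lambda)|\le(2K+2)t$, whose depth is at most $(4K+2)\tau(\lambda)$. By (6) its mass is at most $Cts/\tau(\lambda)$. This proves (7).

By (7), the family $\{u_{\lambda,i}\}$ satisfies Lemma 2 with $v=2(d-1)$, for which $2v/(v+2)=2(d-1)/d$. Apply the lemma to the functions $f_x/\Lambda$, and also split the range of $p$ into at most $C/\delta$ intervals. For a small constant $c_1$, this gives at most $\exp(C\delta^{-2(d-1)/d})$ measurable pieces. Within each piece, for all $\lambda$ and $i$,
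$$
|\pi_x(\lambda,b_i(\lambda))-\pi_{x'}(\lambda,b_i(\lambda))|+|p(x)-p(x')|\le c_1\delta\sqrt{s/\tau(\lambda)}.\tag{8}
$$

Suppose two members of a piece have $a_x(\lambda)-a_{x'}(\lambda)>K\sigma_{\delta/2}(\lambda)$. By $\delta$-tightness, $\sigma_{\delta/2}<\sigma_\delta$ at this $\lambda$, and so $\sigma_\delta>\sigma_{\delta/2}=(\delta/2)\sqrt{\tau/s}$. The gap exceeds $K\sigma_\delta/2\ge4\sigma_\delta$, and both thresholds lie within $K\sigma_\delta$ of $a_{x_0}$. Some $b_i$ therefore lies between them, at distance at least $\sigma_\delta$ from each. By (5) and the lower density bound,
$$
\{\pi_x(\lambda,b_i)-p(x)\}+\{p(x')-\pi_{x'}(\lambda,b_i)\}\ge c(s/\tau)\sigma_\delta\ge c_2\delta\sqrt{s/\tau},
$$
where $c_2$ does not depend on $c_1$. Choosing $c_1<c_2$ contradicts (8) and proves the claim.

**Step 4: Counting.** Since $s\tau\le1$, we have $\sigma_1=\tau$, and the whole group is 1-tight by (5). Apply Step 3 repeatedly until $\delta\le\sqrt\epsilon$. The logarithms of the splitting factors are bounded by a geometric series, so there are at most $\exp(C\epsilon^{-(d-1)/d})$ final pieces.

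In each piece, use the thresholds of one member $x_0$. By (5) and (6),
$$
R_x(\lambda,a_{x_0}(\lambda))\le C(s/\tau)\sigma_\delta^2\le C\epsilon .
$$
Over all groups, the link has at most $\exp(C_0\epsilon^{-(d-1)/d})$ values, and its loss is at most $C\epsilon$ by Lemma 1. Take $\epsilon=(C_0/\log k)^{d/(d-1)}$. If this is at least $1/2$, use the trivial bound $\Delta\le2$ instead.

### B.3. The lower bound for $d\ge2$

**Step 1: Construction.** Let $L$ be an integer with $N:=L^{d-1}\ge4\log k$. Fix a nonzero smooth function $\varphi$, compactly supported in $(0,1)^{d-1}$, with $|\varphi|\le1$ and $\int\varphi=0$. Put $\varphi_i(y):=\varphi(Ly-i)$ for $i\in\{0,\dots,L-1\}^{d-1}$.

The body $\mathcal W$ contains a ball of some radius $r_0$ about the origin. Fix a nonzero smooth $\chi:\mathbb R\to[0,1]$, compactly supported in $(0,r_0/\sqrt d)$. Write $w=(w',w_d)$. Let $X$ be uniform on $\{-1,1\}^N$, and let
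$$
f_x(w):=1+\kappa\,\chi(w_d)\sum_ix_i\varphi_i(w'/w_d),\qquad 0<\kappa\le1/2.
$$
The perturbations have disjoint supports inside $\mathcal W$, and each integrates to zero. Hence $f_x$ is a density with $|f_x-1|\le\kappa$. Let $Z$ be an independent fair coin.

For a unit vector $\omega\in\mathbb R^{d-1}$ and $|t|\le\sqrt d$, take $\lambda=(\omega,-t)/\sqrt{1+t^2}$. Symmetry of $\mathcal W$ and the substitution $y=w'/w_d$ give
$$
U_x:=\pi_x(\lambda,0)-\tfrac12=\kappa c_\chi\sum_ix_iB_i,\qquad B_i=B_i(\omega,t):=\int\varphi_i(y)\mathbf 1\{\omega^\top y>t\}\,dy,
$$
where $c_\chi>0$ is a constant. Let $\operatorname{Av}$ denote the uniform average over $(\omega,t)$. When $d=2$, $\omega$ is uniform on $\{-1,1\}$.

**Step 2: Two estimates.** We claim that, for every $v\in\mathbb R^N$,
$$
\sum_iB_i^2\le CL^{-d},\qquad \operatorname{Av}\Big(\sum_iv_iB_i\Big)^2\ge cL^{-d}\,\frac{\|v\|^2}N.\tag{9}
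$$
For the first inequality, $B_i$ vanishes unless the hyperplane $\omega^\top y=t$ meets the $i$th grid cube. At most $CL^{d-2}$ cubes are met, and $|B_i|\le L^{-(d-1)}$.

For the second, put $\psi=\sum_iv_i\varphi_i$. As a function of $t\in\mathbb R$, the sum $\sum_iv_iB_i$ vanishes for $|t|\ge\sqrt d$, and its derivative has Fourier transform $u\mapsto-\hat\psi(u\omega)$. Plancherel's identity and polar coordinates give
$$
\operatorname{Av}\Big(\sum_iv_iB_i\Big)^2=c\int_{\mathbb R^{d-1}}|\hat\psi(\xi)|^2\|\xi\|^{-d}\,d\xi .
$$
Because the supports are disjoint, $\|\psi\|_2^2=\|\varphi\|_2^2\|v\|^2/N$ and $\|\nabla\psi\|_2^2\le CL^2\|\psi\|_2^2$. By Markov's inequality, at least half of $\int|\hat\psi|^2$ comes from $\|\xi\|\le CL$. This proves (9).

**Step 3: What a link leaves unresolved.** Let $T$ be a $k$-link, and let $I$ denote mutual information. Pinsker's inequality and independence of the coordinates of $X$ give
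$$
\tfrac12\sum_i\mathbb E\big[\mathbb E[X_i\mid T]^2\big]\le\sum_iI(X_i;T)\le I(X;T)\le\log k.
$$
Thus $\mathbb E\|X-\mathbb E[X\mid T]\|^2\ge N/2$. Applying (9), with $v=X-\mathbb E[X\mid T]$ in the second inequality, yields
$$
\mathbb EU_X^2\le C\kappa^2L^{-d},\qquad \operatorname{Av}\mathbb E\operatorname{Var}(U_X\mid T)\ge c\kappa^2L^{-d}.\tag{10}
$$

**Step 4: From variance to loss.** Put $\Gamma(a):=\mu\{\lambda^\top w\le a\}-1/2$. The $f_x$-mass of a slab is between $1-\kappa$ and $1+\kappa$ times its $\mu$-mass. Apply this to the slabs between $0$ and $a_x$, and between $a$ and $a_x$, to obtain
$$
|\Gamma(a_x)-U_x|\le2\kappa|U_x|,\qquad |\tfrac12-\pi_x(\lambda,a)|\ge\tfrac12|\Gamma(a)-\Gamma(a_x)|.
$$
By (3), $R_x(\lambda,a)\ge c\{\tfrac12(\Gamma(a)-U_x)^2-4\kappa^2U_x^2\}$. Hence (2) gives
$$
h_T(\lambda)-h_X(\lambda)\ge c\{\tfrac12\mathbb E\operatorname{Var}(U_X\mid T)-4\kappa^2\mathbb EU_X^2\}.
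$$
Average over $(\omega,t)$ and use (10). There is $\kappa_0>0$, independent of $L$, such that
$$
\Delta(T)\ge c\kappa^2L^{-d}\qquad\text{for all }\kappa\le\kappa_0.\tag{11}
$$
Taking $\kappa=\kappa_0$ and $L=\lceil(4\log k)^{1/(d-1)}\rceil$ completes the proof. Taking $\kappa=\kappa_0L^{-s}$ instead proves Remark 1. ∎

## Appendix C. Proof for Theorem 2

**Part (i).** Let $\mathcal M_0$ be the cross-moment set for a constant link. For $A=\mathbb E_H[ZW]\in\mathcal M_0$, both $\Sigma(A):=\mathbb E_H[VV^\top]$ and $b(A):=\mathbb E_H[VY]$ are affine in $A$.

We first show that the eigenvalues of $\Sigma(A)$ are at least $c$. Partition a vector as $v=(v_1,v_2,v_3)$, conformably with $V$. If $v_3\ne0$, then $v_3^\top D/\|v_3\|$ has a bounded density. With probability at least $1/2$, it lies at distance at least $c$ from both $-v_1/\|v_3\|$ and $-(v_1+v_2)/\|v_3\|$. Hence $\|v^\top V\|_{L^2(H)}\ge c\|v_3\|$. Assumption 2 also gives $\|v^\top V\|_{L^2(H)}\ge c\|(v_1,v_2)\|-\|v_3\|$. The two inequalities imply the eigenvalue bound.

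Therefore $\vartheta(A):=\Sigma(A)^{-1}b(A)$ is bounded and Lipschitz on $\mathcal M_0$, and $\Theta_I(T)=\vartheta(\mathcal M(T))$. Take $S$ from Theorem 1 and use $\mathcal M(X)\subset\mathcal M(\hat Z,S)\subset\mathcal M(S)$.

**Part (ii).** Let $\zeta(w)$ be the residual from the linear projection of $Y$ on $D$ under $\mu$, multiplied by a positive constant so that $|\zeta|\le1/2$. It has $\mu$-mean zero. Let $X$ reveal which of three types applies.

- For each $z\in\{0,1\}$, with probability $1/2-e$, we have $Z=z$, and $W$ has density $1+(2z-1)\zeta$.
- With probability $2e$, the remaining input and $(W,Z)$ follow the distribution of Appendix B.3.

Then $P\in\mathcal P$, $\mathbb P(Z=1)=1/2$, and the Bayes error is $e$. On the last type, $\hat Z=1/2$ and $(\hat Z,S)$ takes at most $k$ values. Since $R_x\ge0$, restricting the expectation in (2) to that type gives $\Delta(\hat Z,S)\ge ce\rho_d(k)$.

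It remains to show that $\vartheta$ has a Lipschitz inverse on $\mathcal M(\hat Z)$. Let $P_0$ be the distribution of $(W,Z)$ when $e=0$. Under $P_0$, $Z$ is uncorrelated with $D$ and positively correlated with $Y$, so its coefficient $\beta_0$ is positive. Under any $H\in\mathcal H(\hat Z)$, the distribution of $(W,Z)$ is a mixture with weight $1-2e$ on $P_0$. For $e\le e_0$, its coefficient therefore satisfies $\beta\ge\beta_0/2$. The normal equations give
$$
\mathbb E_H[ZD]=\frac{\mathbb E[DY]-\alpha\mathbb E[D]-\mathbb E[DD^\top]\gamma}{\beta},\qquad
\mathbb E_H[ZY]=\frac{\alpha+\beta}2+\gamma^\top\mathbb E_H[ZD].
$$
These expressions are Lipschitz in $\theta$ on $\{\|\theta\|\le C,\ \beta\ge\beta_0/2\}$, as required.

**Part (iii).** Replace the last type by a mixture of the distributions of Appendix B.3 with $\kappa=\kappa_0$ and $L=2^j$, $j\ge1$. Use weights proportional to $j^{-2}$, and let $X$ reveal $j$. Given $k\ge16$, restrict (2) to the smallest $j$ with $2^{j(d-1)}\ge4\log k$. This component has weight at least $c(\log\log k)^{-2}$, and (11) applies to it. The inversion argument is unchanged. ∎

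## Appendix D. Proofs for Corollary 1 and Proposition 1

**Corollary 1.** Split $[0,1]^\ell$ into $k=n^\ell$ cubes of side $1/n$, and let $\bar S$ record the cube containing $S$. Theorem 2(iii) gives $\theta\in\Theta_I(\hat Z,\bar S)$ at the stated distance. Choose $H\in\mathcal H(\hat Z,\bar S)$ with $\mathbb E_Hq=0$.

Starting from $H$, draw $S$ from its conditional distribution under $P$ given $(W,\hat Z,\bar S)$. Draw $S'$ from the conditional distribution of $S$ given $(Z,\hat Z,\bar S)$. With $T'=(\hat Z,S')$, this is an admissible coupling $H'$. Both draws lie in the same cube, so $\|\mathbb E_{H'}\tilde q\|\le\sqrt\ell/n$. ∎

**Proposition 1.** If $\theta\in\Theta_I(X)$, every link retains $\theta$, and $\lambda_\theta$ may be arbitrary. Otherwise put $\delta=\operatorname{dist}(\theta,\Theta_I(X))>0$. In the notation of Appendix C,
$$
\mathbb E_Hq=\Sigma(A)\{\vartheta(A)-\theta\}=q_0+BA
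$$
for a vector $q_0$ and a matrix $B$ with $\|B\|\le C(1+\|\theta\|)$.

The compact convex set $q_0+B\mathcal M(X)$ is at distance at least $c\delta$ from zero. Choose a unit vector $\nu$ with $\nu^\top(q_0+BA)\le-c\delta$ on $\mathcal M(X)$, and write $B^\top\nu=\|B^\top\nu\|\lambda_\theta$. Lemma 1 gives $h_{S_\theta}(\lambda_\theta)-h_X(\lambda_\theta)\le Ck^{-2}$. If $\theta\in\Theta_I(S_\theta)$, then $\|\theta\|\le C$, and hence $0\le-c\delta+Ck^{-2}$. ∎

## Appendix E. Proof for Theorem 3

Put $b=\log k$ and $\ell=\log(r/b)$.

**Part 1: Upper bound.** Given $X=x$, draw $n$ independent pairs $(W_i^*,Z_i^*)$ from the product of the two conditional distributions. Let $T$ consist of the two marginal histograms. Fix $|q|\le1$, and for $\psi\in\mathbb R^m$ define the convex function
$$
\Phi_x(\psi):=\mathbb E\Big[\max_z\{q(W,z)-\psi_z\}+\psi_Z\ \Big|\ X=x\Big].
$$
The expression in brackets dominates $q(W,Z)$ and is additive in $W$ and $Z$. Hence $h_T(q)\le\mathbb E\Phi_X(\psi(T))$ for any $\psi(\cdot)$.

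Linear programming duality at each $x$ gives $h_X(q)=\mathbb E\min_\psi\Phi_X(\psi)$. There is a minimizer $\psi^*\in[-1,1]^m$. Indeed, replacing $\psi_z$ by $\max_w[q(w,z)-\max_{z'}\{q(w,z')-\psi_{z'}\}]$ does not increase $\Phi_x$ and leaves coordinates that differ by at most 2. Adding a constant to all coordinates does not change $\Phi_x$.

We now use the standard stochastic subgradient argument (Nemirovski et al. 2009). Let $\psi^1=0$ and $\psi^{i+1}=\psi^i-tg_i$. Here $g_i=\mathbf e_{Z_i^*}-\mathbf e_{z_i}$ is a difference of coordinate vectors, and $z_i$ is the first maximizer of $q(W_i^*,z)-\psi^i_z$. The conditional mean of $g_i$ is a subgradient of $\Phi_x$ at $\psi^i$, and
$$
\|\psi^{i+1}-\psi^*\|^2\le\|\psi^i-\psi^*\|^2-2tg_i^\top(\psi^i-\psi^*)+2t^2.
$$
Sum over $i$ and take $t=\sqrt{m/(2n)}$. The average $\bar\psi$ of $\psi^1,\dots,\psi^n$ satisfies
$$
\mathbb E[\Phi_x(\bar\psi)\mid X=x]-\Phi_x(\psi^*)\le\frac m{2tn}+t=\sqrt{2m/n}.
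$$
Given the histograms, the orderings of the draws are uniform whatever the value of $x$. Thus $\mathbb E[\bar\psi\mid T,X]$ is a function of $T$ alone. Taking it as $\psi(T)$, Jensen's inequality gives $\Delta^*(T)\le\sqrt{2m/n}$.

Choose $n=\lfloor c_0b/\ell\rfloor$. If $n<m$, the claimed rate is bounded below by a constant, and a constant link suffices because $\Delta^*\le2$. If $n\ge m$, the logarithm of the number of values of $T$ is at most
$$
\log\left[\binom{n+r}n\binom{n+m}n\right]\le n\{3+\log(1+r/n)\}\le\frac{c_0b}\ell\Big\{3+\log\Big(1+\frac{2\ell\exp(\ell)}{c_0}\Big)\Big\}.
$$
This is at most $b$ for a small absolute $c_0$, which proves the upper bound.

**Part 2: Lower bound.** Put
$$
L=\lfloor\sqrt{r/b}\rfloor\ge2^{16},\qquad Q=\lceil16b/\log L\rceil,\qquad J=\min\{\lfloor m/2\rfloor,Q\},\qquad n=\lceil Q/J\rceil .
$$
Then $Q\le Jn\le2Q\le6b$, so $JnL\le r$. Also $n\le C\max\{1,b/(m\ell)\}$.

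Let $X=(X_{ji})_{j\le J,\,i\le n}$ have independent entries, uniform on $\{1,\dots,L\}$. Draw $(j,i)$ uniformly and independently of $X$, and set $W=(j,i,X_{ji})$. Let $Z=(j',\zeta)$ be independent of $(X,W)$ and uniform on $\{1,\dots,J\}\times\{-1,1\}$. For a sign function $\sigma$ on the support of $W$, define
$$
q_\sigma(w,z):=\begin{cases}\zeta\sigma(w),&j=j',\\-1,&j\ne j',\end{cases}
\qquad s_j(X):=\frac1n\sum_i\sigma(j,i,X_{ji}).
$$

Let $t_j\in\{-1,1\}$ be a sign of $s_j(X)$. Pointwise, $q_\sigma\le1-t_j\sigma(w)+t_{j'}\zeta$. Taking expectations gives $h_X(q_\sigma)\le1-J^{-1}\sum_j\mathbb E|s_j(X)|$.

Given a $k$-link $T$, both block indices are uniform, so we can match them. Within block $j$, the signs $\sigma(W)$ and $\zeta$ have conditional means $\mathbb E[s_j\mid T]$ and $0$. They can be coupled to disagree with probability $|\mathbb E[s_j\mid T]|/2$. Hence
$$
\Delta^*(T)\ge\frac1J\sum_j\Big\{\mathbb E|s_j(X)|-\mathbb E\big|\mathbb E[s_j(X)\mid T]\big|\Big\}.\tag{12}
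$$

Average (12) over independent fair signs $\sigma(w)$. For each $X$, the second moment of $s_j(X)$ is $1/n$ and its fourth moment is at most $3/n^2$. By Hölder's inequality, the first term averages at least $(3n)^{-1/2}$. By the Cauchy–Schwarz inequality, the second averages at most $\sqrt{\bar p/n}$, where
$$
\bar p:=\frac1{Jn}\sum_{j,i}\mathbb E\sum_v\mathbb P(X_{ji}=v\mid T)^2 .
$$

A distribution on $L$ points with largest probability $p_*$ has sum of squared probabilities at most $p_*$. Its Kullback–Leibler divergence from the uniform distribution is at least $p_*\log L-\log2$. Since $\sum_{j,i}I(X_{ji};T)\le I(X;T)\le b$,
$$
\bar p\le\frac{b/(Jn)+\log2}{\log L}\le\frac18 .
$$
Therefore $\Delta^*(T)\ge(3^{-1/2}-8^{-1/2})n^{-1/2}\ge c\min\{1,\sqrt{m\ell/b}\}$. ∎
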